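\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{\bf On the optimal cost of solving three-by-three and multiple saddle point problems with inexact Schur complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\hrulefill\\
{\bf Abstract.} We consider block tridiagonal saddle point systems for which each Schur complement has a positive definite preconditioner with known spectral bounds. The products with each block and the applications of each preconditioner are counted separately. When the condition number bounds are at least $2$, we determine all combinations of counts that guarantee a relative residual $\varepsilon\le 10^{-2}$ in every dimension, up to factors depending only on the number of blocks. In general no single method minimizes all the counts. Instead there are five extremal methods for three blocks, and a Catalan number of them in general. Each is realized by MINRES with a fixed block diagonal preconditioner, with no logarithmic loss from inner iterations. The matching lower bound holds for all adaptive randomized algorithms. For any given prices of the block operations, a method of optimal order is found by dynamic programming.

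\noindent\hrulefill

\section{Introduction}

We are concerned with the linear system
\begin{equation}\label{three}
\begin{pmatrix} A&B^T&0\\ B&0&C^T\\ 0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\g\\h\end{pmatrix},
\end{equation}
where $A$ is symmetric positive definite (SPD) and $B$, $C$ have full row rank, and with its extension to $k+1$ blocks,
\begin{equation}\label{multi}
\mathcal A{\bf x}\equiv
\begin{pmatrix}
A_0&B_1^T&&\\ B_1&-A_1&\ddots&\\ &\ddots&\ddots&B_k^T\\ &&B_k&(-1)^kA_k
\end{pmatrix}{\bf x}={\bf b}.
\end{equation}
The matrices $A_j\in\mathbb R^{n_j\times n_j}$ are symmetric positive semidefinite, and the Schur complements
\[
S_0=A_0,\qquad S_j=A_j+B_jS_{j-1}^{-1}B_j^T\quad(1\le j\le k)
\]
are assumed to be SPD. Such systems occur in constrained least squares, quadratic programming and PDE-constrained optimization.

If the $S_j$ can be inverted, the problem is well understood. The preconditioner
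\[
\mathcal P_D=\diag(S_0,\dots,S_k)
\]
was analyzed by Sogn and Zulehner \cite{SZ} and, for \eqref{three}, by Huang and Ma \cite{HM}. Triangular and positive definite variants are given in \cite{XL,PP}. Aslani, Salkuyeh and Beik \cite{ASB} changed the sign of the middle row of \eqref{three} and proposed
\begin{equation}\label{ASB}
\mathcal P=\begin{pmatrix} A&B^T&0\\ 0&S&-C^T\\ 0&C&0\end{pmatrix},
\end{equation}
where $S$ is an SPD approximation of $BA^{-1}B^T$. This preconditioner cuts the system in the middle. An outer iteration corrects for $S$, and inside it the systems with $A$ and $CS^{-1}C^T$ are solved separately. Block elimination is organized differently, since every product with $S_2$ calls a solver for $S_1$, which in turn calls a solver for $A$. When all solves are iterative, the two approaches distribute the work very differently among the blocks. This raises the question of which distributions of the work are possible at all.

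The literature on inexact preconditioners mainly bounds the eigenvalues of a given preconditioned matrix; see \cite{BG,BMPP,ANS}. Separate counts for separate operations are studied in optimization, through the sliding methods that go back to Lan \cite{Lan}. Kovalev and Borodich \cite{KB} showed that, for bilinearly coupled saddle point problems, one method minimizes all counts simultaneously. Counts that are products of square roots of condition numbers appear in \cite{Yar} for coupled constraints, and blockwise bounds for strongly convex--concave problems are given in \cite{Ng}. Those papers place assumptions on the blocks themselves. We shall see that assumptions on the Schur complements lead to unavoidable trade-offs.

We assume that SPD matrices $\widehat S_j$ and numbers $s_j\ge1$ are given such that
\begin{equation}\label{equiv}
s_j^{-1}\widehat S_j\preceq S_j\preceq s_j\widehat S_j,\qquad 0\le j\le k,
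\end{equation}
and we then call the problem \emph{admissible}. Thus $s_j^2$ bounds the condition number of $\widehat S_j^{-1}S_j$, where $S_j$ is the exact Schur complement. An algorithm knows $\bf b$, the $n_j$ and the $s_j$, and it works in exact arithmetic. It accesses the matrices only through two kinds of operations. A \emph{$j$-product} multiplies a vector by $A_j$, $B_j$ or $B_j^T$, and a \emph{$j$-solve} multiplies a vector by $\widehat S_j^{-1}$. Accuracy is measured by
\[
\res({\bf x})=\|\mathcal P_D^{-1/2}({\bf b}-\mathcal A{\bf x})\|\,/\,\|\mathcal P_D^{-1/2}{\bf b}\|.
\]

The answer is expressed through the following objects. A \emph{nesting} is a choice of integers $-1\le\pi(j)<j$, for $0\le j\le k$, such that the intervals $\mathcal I_j=\{\pi(j)+1,\dots,j\}$ satisfy $\mathcal I_l\subseteq\mathcal I_j$ whenever $l\in\mathcal I_j$. Sorting nestings by the value of $\pi(k)$ gives the Catalan recurrence, so there are $\frac1{k+2}\binom{2k+2}{k+1}$ of them. With $s_{-1}=1$, put
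\begin{equation}\label{N}
N_j(\pi)=s_{\pi(j)}\prod_{l:\ j\in\mathcal I_l}s_l\quad(0\le j\le k),\qquad N_{k+1}(\pi)=0 .
\end{equation}
For every nesting we construct a method that reaches $\res({\bf x})\le\varepsilon$ with
\[
O\big(N_j(\pi)\log\tfrac1\varepsilon\big)\ \ j\text{-products}\qquad\text{and}\qquad
O\big((N_j(\pi)+N_{j+1}(\pi))\log\tfrac1\varepsilon\big)\ \ j\text{-solves}
\]
for all $j$ (Theorem \ref{upper}). Conversely, let $s_j^2\ge2$ for all $j$ and $\varepsilon\le10^{-2}$. Then every algorithm that guarantees this accuracy in all dimensions is matched, in all $2k+2$ counts at once, by one of these methods (Theorem \ref{lower}). Both statements hold up to factors that depend only on $k$. Table \ref{tab} lists the five possibilities for \eqref{three}. Row I is of the type known from sliding methods, row II has the structure of \eqref{ASB}, and row V is recursive block elimination.

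\begin{table}[ht]
\centering
\caption{Extremal numbers of products for \eqref{three}, in units of $\log(1/\varepsilon)$ and up to constants.\label{tab}}\vspace{2mm}
\begin{tabular}{|c|c|ccc|}\hline
&$(\pi(0),\pi(1),\pi(2))$&$A$&$B,\ B^T$&$C,\ C^T$\\ \hline\hline
I&$(-1,0,1)$&$s_0$&$s_0s_1$&$s_1s_2$\\
II&$(-1,-1,1)$&$s_0s_1$&$s_1$&$s_1s_2$\\
III&$(-1,0,0)$&$s_0$&$s_0s_1s_2$&$s_0s_2$\\
IV&$(-1,0,-1)$&$s_0s_2$&$s_0s_1s_2$&$s_2$\\
V&$(-1,-1,-1)$&$s_0s_1s_2$&$s_1s_2$&$s_2$\\ \hline
\end{tabular}
\end{table}

Section \ref{sec2} describes the scheme attached to a nesting. The preconditioner that it induces is analyzed in Section \ref{sec3}, and its cost is counted in Section \ref{sec4}. Section \ref{sec5} contains the lower bound. Section \ref{sec6} explains how to choose the nesting, and Section \ref{sec7} concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $X^*$ for the conjugate transpose. The relation $X\preceq X'$ means that $X'-X$ is positive semidefinite. For SPD matrices, $X\sim_\gamma X'$ means $\gamma^{-1}X\preceq X'\preceq\gamma X$. This relation is preserved by inversion and by every map $X\mapsto W+YX^{-1}Y^T$ with $W$ SPD. The symbols $c_k$ and $C_k$ denote positive constants that depend only on $k$.

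\section{The nested iteration scheme}\label{sec2}

As in shift-splitting methods \cite{Cao}, we work with matrices $K=W+J$, where $W$ is diagonal and positive definite and $J^T=-J$. A nonsingular matrix $M$ is called a \emph{$\delta$-inverse} of $K$ if
\[
\|W^{-1/2}(M^{-1}-K)W^{-1/2}\|\le\delta .
\]
This is a linear counterpart of the relative error criterion of Solodov and Svaiter \cite{SS}. It is invariant under symmetric diagonal scaling, so in proofs we may take $W=I$. By a \emph{call} to $M$ we mean a multiplication of a vector by $M$ or $M^T$. Note that
\begin{equation}\label{F}
F:=W+JW^{-1}J^T=KW^{-1}K^T=K^TW^{-1}K,\qquad F^{-1}=\tfrac12(K^{-1}+K^{-T}).
\end{equation}

\begin{lemma}\label{basic}
Let $W=I$.
\begin{enumerate}
\item[(a)] If $M^{-1}=K+\Delta$, then $K-KMK=\Delta-\Delta M\Delta$. If also $\|\Delta\|<1$, then $\|M\|\le1/(1-\|\Delta\|)$.
\item[(b)] If $\|K-KMK\|\le\zeta<1$, then $M$ is a $\zeta/(1-\zeta)$-inverse of $K$.
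\item[(c)] If $M$ is a $\frac14$-inverse of $K$, then $MM^T\sim_3F^{-1}$. For general $W$ this reads $MWM^T\sim_3F^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by substituting $K=M^{-1}-\Delta$ and by using $v^TKv=\|v\|^2$. For (b), put $Z=K-KMK$. Then $M=K^{-1}(K-Z)K^{-1}$ and $M^{-1}=K+Z+Z(K-Z)^{-1}Z$, where $\|(K-Z)^{-1}\|\le1/(1-\zeta)$. For (c), write $M=K^{-1}(I-\Delta M)$ and note that $\|\Delta M\|\le\frac13$.
\end{proof}

The scheme alternates two steps. The first changes the shift $W$. It combines recursive Chebyshev preconditioning \cite{AV} with a geometric sequence of shifts, similar to the recursive regularization of \cite{AZ}. We recall the Chebyshev bound \cite{Gr} in the following form. If $H\sim_\gamma F^{-1}$, there is a polynomial $p$ of degree $O(\gamma)$, depending only on $\gamma$, such that all eigenvalues of $p(HF)HF$ are within $\frac1{80}$ of $1$.

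\begin{lemma}\label{shift}
Let $W\sim_\gamma W'$ be positive diagonal matrices, and let $M'$ be a $\frac14$-inverse of $W'+J$. Then $W+J$ has a $\frac18$-inverse for which one call needs only $O(\gamma)$ calls to $M'$, $O(\gamma)$ products with $J$, and diagonal scalings and additions of vectors. The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $n=\max\{1,\lceil\log_2\gamma\rceil\}$. For $0\le t\le n$ put $W_t=(W')^{1-t/n}W^{t/n}$ and $K_t=W_t+J$, and define $F_t$ by \eqref{F}. Then $W_t\sim_2W_{t-1}$ and $F_t\sim_{2^t}F_0$. By Lemma \ref{basic}(c), the matrix $H=M'W'M'^T$ satisfies $H\sim_{3\cdot2^t}F_t^{-1}$. Let $H_t=p_t(HF_t)H$ be the symmetric matrix given by the Chebyshev bound, with $\deg p_t=O(2^t)$. Define
\[
G_t=W_t^{-1}K_t^TH_t,\qquad M_0=M',\qquad M_t=M_{t-1}+G_t-M_{t-1}K_tG_t .
\]
A call to $M_t$ needs one call to $M_{t-1}$, one to $G_t$ and one to $K_t$. Summing $O(2^t)$ over $t\le n$ gives the stated cost for $M_n$.

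Suppose that $M_{t-1}$ is a $\frac14$-inverse of $K_{t-1}$, and scale so that $W_t=I$. Then $\|M_{t-1}\|\le\frac83$, and $M_{t-1}^{-1}=K_t+\Theta$ with $\|\Theta\|\le1+\frac24$. Lemma \ref{basic}(a) gives $\|K_t-K_tM_{t-1}K_t\|\le\frac{15}2$. The matrix $I-G_tK_t=I-K_t^TH_tK_t$ is symmetric and has the eigenvalues of $I-H_tF_t$, so its norm is at most $\frac1{80}$. Hence
\[
K_t-K_tM_tK_t=(K_t-K_tM_{t-1}K_t)(I-G_tK_t)
\]
has norm at most $\frac3{32}$. By Lemma \ref{basic}(b), $M_t$ is a $\frac18$-inverse of $K_t$, and the result follows by induction.
\end{proof}

The second step cuts a system in two. Its upper triangular factor has the form of \eqref{ASB}, and its hypothesis plays the role of the condition $2S\succ BA^{-1}B^T$ of \cite{ASB}.

\begin{lemma}\label{cut}
Let $M_i$ be a $\frac18$-inverse of $K_i=W_i+J_i$ for $i=1,2$. Suppose that $YK_1^{-1}Y^T$ is symmetric and $YK_1^{-1}Y^T\preceq\frac1{16}W_2$. Then
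\[
M=\begin{pmatrix}M_1^{-1}&Y^T\\0&M_2^{-1}\end{pmatrix}^{-1}\begin{pmatrix}I&0\\ YM_1&I\end{pmatrix}
\quad\text{is a $\tfrac14$-inverse of}\quad
K=\begin{pmatrix}K_1&Y^T\\-Y&K_2\end{pmatrix}.
\]
A call to $M$ needs at most two calls to each of $M_1$, $M_2$ and $Y$.
\end{lemma}
\begin{proof}
Take $W_1=I$ and $W_2=I$. Multiplying out gives
\[
M^{-1}-K=\diag\big(M_1^{-1}-K_1,\ M_2^{-1}-K_2-YM_1Y^T\big).
\]
By \eqref{F}, both $\|YK_1^{-1}\|^2$ and $\|K_1^{-1}Y^T\|^2$ equal $\|YK_1^{-1}Y^T\|\le\frac1{16}$. By Lemma \ref{basic}(a), $M_1=K_1^{-1}-K_1^{-1}ZK_1^{-1}$ with $\|Z\|\le1$. Therefore $\|YM_1Y^T\|\le\frac18$. The cost is that of block substitution.
\end{proof}

We now fix a nesting $\pi$. Until Section \ref{sec4} we use the coordinates in which $\widehat S_j=I$, so that $S_j\sim_{s_j}I$. The two steps will be applied to an enlarged block tridiagonal matrix, whose block indices we call \emph{nodes}.

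There is a \emph{main} node for each $i=-1,0,\dots,k$. Between the main nodes $i$ and $i+1$ we insert a pair of \emph{auxiliary} nodes for each $j$ with $\pi(j)=i$, in decreasing order of $j$. The nodes are numbered $\nu=0,\dots,3k+3$, and $\nu_i$ is the number of main node $i$. Let $\beta_j$ be the node in the pair of $j$ for which $\nu_j-\beta_j$ is odd. For $0\le l<j$ the construction gives
\begin{equation}\label{laminar}
[\beta_l,\nu_l]\subset(\beta_j,\nu_j)\ \text{ if } l\in\mathcal I_j,\qquad \nu_l<\beta_j\ \text{ otherwise}.
\end{equation}
Main node $i$ and the auxiliary nodes that follow it carry the space $\mathbb R^{n_i}\times\mathbb R^{n_{i+1}}$, where $n_{-1}=n_{k+1}=0$. For these nodes we put $\tau_\nu=s_i$. At the main nodes let
\[
E_{\nu_i}=\begin{pmatrix}0&0\\0&I\end{pmatrix}\quad(i\ge-1),\qquad
Y_{\nu_j}=\begin{pmatrix}B_j&A_j^{1/2}\\0&0\end{pmatrix}\quad(j\ge0),
\]
with $B_0$ empty. At the auxiliary nodes let $E_\nu=0$ and $Y_\nu=I$. We call $Y_{\nu_j}$ the \emph{link} $j$. Define
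\[
T_0=I,\qquad T_\nu=E_\nu+Y_\nu T_{\nu-1}^{-1}Y_\nu^T,\qquad D_\nu=E_\nu+\tau_\nu^{-1}I .
\]
Each auxiliary node inverts the preceding $T_\nu$, and these nodes come in pairs. Hence $T_{\nu_j}=\diag(S_j,I)$ and $T_\nu\sim_{\tau_\nu}I$ for all $\nu$. It follows that
\begin{equation}\label{DT}
\tau_\nu^{-2}T_\nu\preceq D_\nu\preceq2T_\nu,\qquad E_\nu\preceq D_\nu .
\end{equation}

The shifts depend on a parameter $u\ge0$. Let $\Gamma=10\sqrt{k+1}$ and
\[
a_j=\log(\Gamma s_j),\qquad d_j=\sum_{l>j:\ j\in\mathcal I_l}a_l,\qquad u_j=d_j+a_j+a_{\pi(j)} .
\]
Then $e^{u_j}\le\Gamma^{k+2}N_j(\pi)$. Define continuous weights $w_\nu(u)$ by $w_\nu(0)=1$ and
\begin{equation}\label{weights}
\frac{d}{du}\log w_\nu=
\begin{cases}
-(-1)^{\nu_j-\nu}&\text{if }\beta_j<\nu<\nu_j\text{ and }d_j<u<d_j+a_j\text{ for some }j,\\
1&\text{otherwise},
\end{cases}
\end{equation}
apart from finitely many $u$. At most one $j$ qualifies, by \eqref{laminar} and because $d_l\ge d_j+a_j$ for $l\in\mathcal I_j\setminus\{j\}$. Put $W_\nu(u)=w_\nu(u)D_\nu$ and
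\[
K(u)=W(u)+J,\qquad W(u)=\diag(W_\nu(u)),\qquad J_{\nu-1,\nu}=Y_\nu^T,\quad J_{\nu,\nu-1}=-Y_\nu,
\]
the other blocks of $J$ being zero. Clearly $W(u)\sim_{e^{|u-u'|}}W(u')$. The pivots of the block LU factorization of $K(u)$ are $\Sigma_0=W_0$ and $\Sigma_\nu=W_\nu+Y_\nu\Sigma_{\nu-1}^{-1}Y_\nu^T$. The weights are chosen so that link $j$ can be cut as soon as $u$ reaches $u_j$.

\begin{lemma}\label{small}
If $u\ge u_j$, then $Y_{\nu_j}\Sigma_{\nu_j-1}^{-1}Y_{\nu_j}^T\preceq\frac1{32}W_{\nu_j}$.
\end{lemma}
\begin{proof}
For $\beta_j\le\nu\le\nu_j$ let $y_\nu=(-1)^{\nu_j-\nu}\log w_\nu$. The interval $[0,d_j]$ is made up of the intervals $[d_l,d_l+a_l]$ with $l>j$ and $j\in\mathcal I_l$. On each of them all these $y_\nu$ have the same slope, so they agree at $u=d_j$. For $u>d_j$, the function $y_{\nu_j}$ has slope $1$ and $y_{\beta_j}$ has slope $-1$, by \eqref{laminar}. The other $y_\nu$ have slope $-1$ up to $d_j+a_j$ and slope at most $1$ afterwards. Thus, for $u\ge u_j$ and $\xi=w_{\nu_j}(\Gamma s_j)^{-2}$,
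\begin{equation}\label{xi}
w_{\beta_j}^{-1}\le\tau_{\beta_j}^{-2}\,\xi,\qquad e^{y_\nu}\le\xi\quad(\beta_j<\nu<\nu_j).
\end{equation}
We claim that $\Sigma_\nu^{-1}\preceq(2i+1)\,\xi\,T_\nu^{-1}$ whenever $\nu=\beta_j+2i<\nu_j$. For $i=0$ this follows from $\Sigma_\nu\succeq W_\nu$, \eqref{DT} and \eqref{xi}. If it holds for $\nu$ and $\nu+2<\nu_j$, then
\begin{align*}
\Sigma_{\nu+1}&\preceq2\xi\,T_{\nu+1}+(2i+1)\xi\,Y_{\nu+1}T_\nu^{-1}Y_{\nu+1}^T\preceq(2i+3)\xi\,T_{\nu+1},\\
\Sigma_{\nu+2}&\succeq\frac1\xi E_{\nu+2}+\frac1{(2i+3)\xi}Y_{\nu+2}T_{\nu+1}^{-1}Y_{\nu+2}^T\succeq\frac1{(2i+3)\xi}T_{\nu+2},
\end{align*}
which proves the claim. Since $\nu_j-\beta_j$ is odd, the claim applies to $\nu=\nu_j-1$ and gives
\[
Y_{\nu_j}\Sigma_{\nu_j-1}^{-1}Y_{\nu_j}^T\preceq(3k+3)\,\xi\,T_{\nu_j}\preceq(3k+3)\Gamma^{-2}W_{\nu_j}=\tfrac3{100}W_{\nu_j}.\qedhere
\]
\end{proof}

For an interval $\mathcal S$ of nodes, let $K_{\mathcal S}(u)$ be the corresponding principal submatrix of $K(u)$. Link $j$ is \emph{inside} $\mathcal S$ if $\nu_j-1$ and $\nu_j$ belong to $\mathcal S$. The following recursion defines a matrix. It is started with $u=0$ and the set of all nodes.

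\noindent\hrulefill

\noindent Algorithm 1: Definition of the approximate inverse $M(\mathcal S,u)$ of $K_{\mathcal S}(u)$.

\noindent\hrulefill\\
1: If no link is inside $\mathcal S$, return $K_{\mathcal S}(u)^{-1}$.\\
2: Choose a link $j$ inside $\mathcal S$ for which $u_j$ is smallest.\\
3: Split $\mathcal S$ into $\mathcal S_1=\{\nu\in\mathcal S:\nu<\nu_j\}$ and $\mathcal S_2=\{\nu\in\mathcal S:\nu\ge\nu_j\}$.\\
4: Combine $M(\mathcal S_1,u_j)$ and $M(\mathcal S_2,u_j)$ as in Lemma \ref{cut}.\\
5: Pass from $u_j$ to $u$ by Lemma \ref{shift} with $\gamma=e^{u_j-u}$, and return the result.

\noindent\hrulefill

\section{The induced preconditioner and its eigenvalue bounds}\label{sec3}

Let $M$ be the matrix returned by Algorithm 1, and let $Q_k$ be the last diagonal block of $MW(0)M^T$. It has order $n_k$. For $j<k$, define $Q_j$ in the same way from the blocks $0,\dots,j$ of $\mathcal A$ and the restriction of $\pi$ to these indices. We take
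\[
\mathcal Q=\diag(Q_0,\dots,Q_k)
\]
as the inverse of the preconditioner.

\begin{theorem}\label{spec}
For every admissible problem and every nesting, $\mathcal Q$ is SPD and $Q_j\sim_{9k+15}S_j^{-1}$ for all $j$. The eigenvalues $\lambda$ of $\mathcal Q\mathcal A$ are real and satisfy
\[
\frac1{(9k+15)(k+1)^2}\le|\lambda|\le4(9k+15).
\]
\end{theorem}
\begin{proof}
Every pair $(\mathcal S,u)$ met in Algorithm 1 has two properties, which are inherited at each split. First, $u\le u_j$ for all links $j$ inside $\mathcal S$. Second, the first node of $\mathcal S$ is either $0$ or a node $\nu_l$ with $u_l\le u$.

We show by induction on the number of links that $M(\mathcal S,u)$ is a $\frac18$-inverse of $K_{\mathcal S}(u)$. Only the hypothesis of Lemma \ref{cut} in step 4 needs checking. Let $\Sigma'_\nu$ and $\Sigma_\nu$ be the pivots of $K_{\mathcal S}(u_j)$ and $K(u_j)$. At the first node of $\mathcal S$ we have $\Sigma'_\nu=W_\nu\sim_2\Sigma_\nu$, by the second property and Lemma \ref{small}. The pivot recurrence then gives $\Sigma'_\nu\sim_2\Sigma_\nu$ throughout $\mathcal S$. The last diagonal block of $K_{\mathcal S_1}(u_j)^{-1}$ is $(\Sigma'_{\nu_j-1})^{-1}$. Hence the only nonzero block of the matrix $YK_1^{-1}Y^T$ in Lemma \ref{cut} is the symmetric matrix
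\[
Y_{\nu_j}(\Sigma'_{\nu_j-1})^{-1}Y_{\nu_j}^T\preceq2Y_{\nu_j}\Sigma_{\nu_j-1}^{-1}Y_{\nu_j}^T\preceq\tfrac1{16}W_{\nu_j},
\]
as required.

By Lemma \ref{basic}(c) and \eqref{F} we now have $Q_k\sim_3\Sigma_{3k+3}^{-1}$, with the pivots taken at $u=0$. There $\Sigma_0=2T_0$ and
\[
\Sigma_\nu=\tau_\nu^{-1}I+E_\nu+Y_\nu\Sigma_{\nu-1}^{-1}Y_\nu^T,\qquad \tau_\nu^{-1}I\preceq T_\nu,
\]
so induction gives $\Sigma_\nu\sim_{\nu+2}T_\nu$. Since $T_{3k+3}=S_k$, we obtain $Q_k\sim_{9k+15}S_k^{-1}$. The same argument applies to each $Q_j$.

Finally, block elimination gives
\[
\mathcal P_D^{-1/2}\mathcal A\mathcal P_D^{-1/2}=(I+\mathcal L)\diag(I,-I,I,\dots)(I+\mathcal L)^T,
\]
where the only nonzero blocks of $\mathcal L$ are the subdiagonal blocks $\pm S_j^{-1/2}B_jS_{j-1}^{-1/2}$. As $\|\mathcal L\|\le1$ and $\mathcal L^{k+1}=0$, the singular values of this matrix lie in $[(k+1)^{-2},4]$. Together with $\mathcal Q\sim_{9k+15}\mathcal P_D^{-1}$, this bounds the singular values of the symmetric matrix $\mathcal Q^{1/2}\mathcal A\mathcal Q^{1/2}$ as stated.
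\end{proof}

\section{Implementation and cost of the preconditioner}\label{sec4}

No matrix square root has to be computed. We return to the original coordinates and write $\widetilde A_j=\widehat S_j^{-1/2}A_j\widehat S_j^{-1/2}$. A vector at a node carrying $\mathbb R^{n_i}\times\mathbb R^{n_{i+1}}$ is stored as a pair $(r,r')$, which stands for
\[
\big(\widehat S_i^{-1/2}r,\ \widetilde A_{i+1}^{1/2}\widehat S_{i+1}^{-1/2}r'\big).
\]
On stored pairs, link $j$ and its transpose act by
\[
(r,r')\mapsto\big(B_j\widehat S_{j-1}^{-1}r+A_j\widehat S_j^{-1}r',\,0\big)
\qquad\text{and}\qquad
(r,r')\mapsto\big(B_j^T\widehat S_j^{-1}r,\,r\big).
\]
A call to link $j$ therefore costs at most two $j$-products, one $j$-solve and one $(j-1)$-solve.

All remaining operations are linear combinations of stored vectors with known scalar coefficients. This includes step 1 of Algorithm 1, where $K_{\mathcal S}(u)$ acts on each of the two components as the Kronecker product of a small scalar tridiagonal matrix with an identity. To apply $Q_j$ to a vector $r$ in the original coordinates, one stores $r$ at the last node, runs the scheme, and applies $\widehat S_j^{-1}$ to the stored result.

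\begin{theorem}\label{upper}
Let $\pi$ be a nesting and $0<\varepsilon\le\frac12$. For every admissible problem, MINRES with the preconditioner $\mathcal Q^{-1}$ and zero initial guess reaches $\res({\bf x})\le\varepsilon$ with at most
\[
C_kN_j(\pi)\log\tfrac1\varepsilon\ \ j\text{-products}\quad\text{and}\quad
C_k\big(N_j(\pi)+N_{j+1}(\pi)\big)\log\tfrac1\varepsilon\ \ j\text{-solves},\qquad 0\le j\le k .
\]
\end{theorem}
\begin{proof}
Let $j$ be the link chosen for $(\mathcal S,u)$. By Lemmas \ref{shift} and \ref{cut}, there is an absolute constant $c\ge1$ such that a call to $M(\mathcal S,u)$ makes at most $ce^{u_j-u}$ calls to each $M(\mathcal S_i,u_j)$, and at most that many further calls to each link inside $\mathcal S$.

The exponentials telescope. During one call to the top-level matrix, a matrix $M(\mathcal S,u)$ at depth $i$ is called at most $c^ie^u$ times. If link $l$ is inside $\mathcal S$, then $i\le k$, and this level makes at most $c^{i+1}e^{u_j}\le c^{k+1}e^{u_l}$ calls to link $l$. At most $k+1$ intervals have link $l$ inside, and $e^{u_l}\le\Gamma^{k+2}N_l(\pi)$. Restricting $\pi$ to leading indices does not increase any $N_l$. Hence one application of $\mathcal Q$ calls link $l$ at most $C_kN_l(\pi)$ times.

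If the moduli of the eigenvalues of $\mathcal Q\mathcal A$ lie in $[a,b]$, then $2i$ steps of MINRES reduce $\|\mathcal Q^{1/2}({\bf b}-\mathcal A{\bf x})\|$ to at most $2\big(\frac{b-a}{b+a}\big)^i$ times its initial value \cite{Gr}. By Theorem \ref{spec}, $C_k\log(1/\varepsilon)$ steps suffice. Each step applies $\mathcal A$ and $\mathcal Q$ once.
\end{proof}

\section{Optimality of the proposed preconditioners}\label{sec5}

Let $p_j$ and $q_j$ be positive integers. An algorithm has \emph{budget} $(p,q)$ if it makes at most $p_j$ $j$-products and at most $q_j$ $j$-solves for each $j$, whatever the dimensions. It may be randomized, and it may choose its operations, their arguments and its output by arbitrary measurable rules.

We need three lemmas. The first describes the obstruction that appears when no nesting fits given counts.

\begin{lemma}\label{alt}
Let $r_0,\dots,r_k>0$, and suppose that no nesting satisfies $N_j(\pi)\le r_j$ for all $j$. Then there are indices $k\ge j_1>\dots>j_\mu\ge0$ such that
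\begin{equation}\label{chain}
r_{j_t}<s_{j_1}\cdots s_{j_t}\,m_t\qquad(1\le t\le\mu),
\end{equation}
where $m_t=\min\{s_l:j_{t+1}\le l<j_t\}$ for $t<\mu$, and $m_\mu=1$.
\end{lemma}
\begin{proof}
Suppose that there are no such indices. Call a decreasing sequence \emph{open} if it satisfies \eqref{chain} for all $t$ except possibly the last. Let $P_j$ be the largest product $s_{j_1}\cdots s_{j_\mu}$ over open sequences ending in $j$. Then $s_j\le P_j\le r_j$.

Let $i(j)$ be the largest $i\in\{-1,\dots,j-1\}$ with $P_js_i\le r_j$. If $i(j)<l<j$, then appending $l$ to a sequence that attains $P_j$ gives an open sequence. Therefore
\begin{equation}\label{P}
P_l\ge P_js_l\quad\text{and}\quad s_l>s_{i(j)}\qquad(i(j)<l<j).
\end{equation}
Define recursively $\pi(j)=\min\big(\{i(j)\}\cup\{\pi(l):i(j)<l<j\}\big)$. We show by induction on $j$ that
\begin{equation}\label{P2}
\pi(l)\ge\pi(j),\qquad P_l\ge P_js_l,\qquad s_l\ge s_{\pi(j)}\qquad(\pi(j)<l<j).
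\end{equation}
If $\pi(j)=i(j)$, this follows from \eqref{P} and the definition of $\pi$. Otherwise $\pi(j)=\pi(l_0)<i(j)<l_0<j$ for some $l_0$. For $l\le i(j)$ we use the induction hypothesis for $l_0$ together with $P_{l_0}\ge P_j$. This gives in particular $s_{i(j)}\ge s_{\pi(j)}$, and then \eqref{P} and the definition of $\pi$ settle the case $l>i(j)$.

By \eqref{P2}, $\pi$ is a nesting. List the indices $l$ with $j\in\mathcal I_l$ in increasing order. Each lies in the interval of the next, so \eqref{P2} also gives $P_j\ge\prod_{l:\,j\in\mathcal I_l}s_l$. Hence $N_j(\pi)\le P_js_{\pi(j)}\le P_js_{i(j)}\le r_j$ for all $j$, a contradiction.
\end{proof}

The second lemma reduces arbitrary algorithms to methods of Krylov type. Reductions of this kind are due to Nemirovsky \cite{Nem} for deterministic algorithms and to Chewi et al.\ \cite{Ch} for randomized ones. We include a proof for several operators.

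\begin{lemma}\label{random}
Take an admissible problem in which $\bf b$ is supported in one block. Let $\mathcal Z$ be the span of all vectors obtained from $\bf b$ by a succession of operations containing at most $p_j$ $j$-products and $q_j$ $j$-solves for each $j$. Suppose that $\res({\bf x})\ge\theta$ for all ${\bf x}\in\mathcal Z$. Then, for every algorithm with budget $(p,q)$, there is an admissible problem on which its output satisfies $\res\ge\theta/2$ with probability at least $\frac34$. Blocks that vanish in the first problem also vanish in the second.
\end{lemma}
\begin{proof}
Form the direct sum of $m$ copies of the problem. Vectors in block $j$ are then $n_j\times m$ matrices, and all operators act from the left. Take the right-hand side ${\bf b}e_1^T$. Present this problem to the algorithm after rotating block $j$ by a Haar distributed orthogonal matrix $O_j$ of order $n_jm$, independently for each $j$.

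We reveal the rotations gradually. At each stage $O_j$ is known on a subspace $\mathcal H_j$ of the unrotated space. Conditionally on the past, the $O_j$ are independent and uniform among the orthogonal extensions. Initially only the image of the right-hand side is revealed.

Suppose that the algorithm submits a vector in block $j$, either as an argument or as a block of its output. If this vector has a nonzero component orthogonal to $O_j\mathcal H_j$, the preimage of that component has a uniformly distributed direction in $\mathcal H_j^\perp$. We generate this direction by projecting a fresh Gaussian matrix onto $\mathcal H_j^\perp$, and we add the Gaussian matrix to $\mathcal H_j$. The result of the requested operation is now determined in the unrotated coordinates. We add it to the appropriate subspace and reveal its image.

There are at most $T=k+1+\sum_j(p_j+q_j)$ submissions. So the Gaussian matrices can be taken as leading rows of $T$ Gaussian $n\times m$ matrices drawn in advance, where $n=\max_jn_j$. Let $P$ be the orthogonal projector of $\mathbb R^m$ onto the complement of all their rows. By induction, each $X\in\mathcal H_j$ satisfies $XP=xe_1^TP$, where $x$ is a linear combination of vectors obtained from $\bf b$ by subsequences of the operations made so far. In particular, the unrotated output $X$ satisfies $XP={\bf x}e_1^TP$ with ${\bf x}\in\mathcal Z$.

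Right multiplication by $P$ commutes with all operators and does not increase the Frobenius norm. Thus the output has $\res\ge\theta\|Pe_1\|$. By symmetry, the expectation of $1-\|Pe_1\|^2$ is at most $Tn/m$. For large $m$ we therefore have $\|Pe_1\|\ge\frac12$ with probability at least $\frac34$. By Fubini's theorem, some fixed choice of the rotations has the required property.
\end{proof}

The hard problems will be block circulant, and we describe them by their symbols on $|z|=1$. Fix $R>0$. For $V>0$ put
\[
h_V=2\operatorname{arsinh}\frac V{2R},\qquad f_V(z)=\frac{1-e^{-h_V}z}{1-e^{-h_V}} .
\]
Then
\begin{equation}\label{fV}
|f_V(z)|^2=1+\frac{R^2|1-z|^2}{V^2},\qquad\text{and}\qquad \frac V{2R}\le h_V\le\frac VR\ \text{ if }V\le R .
\end{equation}
The \emph{spread} of a symbol with positive eigenvalues is the ratio of its largest eigenvalue to its smallest, both taken over the whole circle.

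\begin{lemma}\label{gadget}
Let $U>0$, $1<m\le s$ and $\sigma\in\{-1,1\}$. There are a real $2\times2$ matrix polynomial $L(z)$ of degree one and a constant real row vector $v$ such that $G=LL^*/|f_{Us}|^2$ is positive definite, has spread at most $6s^2$, and satisfies
\[
vG^{-1}v^T=|f_U/f_{Um}|^{2\sigma}.
\]
\end{lemma}
\begin{proof}
Write $\omega=R(1-z)/U$ and $x=|\omega|^2$. For $\sigma=-1$ take
\[
L=\diag(f_U,f_{Us}),\qquad v=(\sqrt\theta,\sqrt{1-\theta}),\qquad\theta=\frac{1-m^{-2}}{1-s^{-2}} .
\]
Then $I\preceq G\preceq s^2I$ and $vG^{-1}v^T=\theta\frac{1+x/s^2}{1+x}+1-\theta=\frac{1+x/m^2}{1+x}$.

For $\sigma=1$ let $\eta=\sqrt{1-s^{-2}}$, $v=(m,0)$ and
\[
L=\begin{pmatrix}mf_{Um}&0\\ \eta\omega&f_{Us}\end{pmatrix},\qquad\text{so that}\qquad
f_{Us}L^{-1}=\begin{pmatrix}f_{Us}/(mf_{Um})&0\\-\eta\omega/(mf_{Um})&1\end{pmatrix}.
\]
The first column of the last matrix has squared norm $(1+x)/(m^2+x)\le1$. Hence $vG^{-1}v^T=(1+x)/(1+x/m^2)$ and $\operatorname{tr}G^{-1}\le2$. Moreover $\operatorname{tr}G\le1+(m^2+2x)/(1+x/s^2)\le3s^2$.
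\end{proof}

\begin{theorem}\label{lower}
Let $s_j^2\ge2$ for all $j$, and let $0<\varepsilon\le10^{-2}$. Suppose that an algorithm with budget $(p,q)$ attains $\res\le\varepsilon$ with probability at least $\frac12$ on every admissible problem, of any dimension, with $A_1=\dots=A_k=0$. Then there is a nesting $\pi$ such that
\[
p_j\ge c_kN_j(\pi)\log\tfrac1\varepsilon,\qquad
q_j\ge c_k\big(N_j(\pi)+N_{j+1}(\pi)\big)\log\tfrac1\varepsilon\qquad(0\le j\le k).
\]
\end{theorem}
\begin{proof}
Put $r_j=\min\{p_j,q_j,q_{j-1}\}$, with $q_{-1}=\infty$. Let $\bar s_j=\max\{1,s_j/3\}$, and let $\bar N_j$ be \eqref{N} formed with the $\bar s_j$. Suppose that $\lambda>0$ is such that no nesting satisfies $\lambda\bar N_j(\pi)\le r_j$ for all $j$. We shall prove that
\begin{equation}\label{goal}
\varepsilon\ge\tfrac1{30}e^{-C_k\lambda}.
\end{equation}
Since $30\varepsilon\le\varepsilon^{1/4}$, inequality \eqref{goal} is false for $\lambda=\log(1/\varepsilon)/(8C_k)$. For this $\lambda$, some nesting therefore has $r_j\ge\lambda\bar N_j(\pi)\ge3^{-k-2}\lambda N_j(\pi)$ for all $j$. The theorem follows, because $p_j\ge r_j$, $q_j\ge r_j$ and, for $j<k$, $q_j\ge r_{j+1}$.

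Apply Lemma \ref{alt} to the numbers $\bar s_j$ and $r_j/\lambda$, and take a shortest sequence $j_1>\dots>j_\mu$. Then $m_t>1$ for $t<\mu$, since otherwise the sequence could end at $j_t$. Thus $s_l=3\bar s_l$ for $j_\mu\le l<j_1$. Define
\[
U_0=\lambda,\qquad U_t=U_{t-1}\bar s_{j_t},\qquad V_t=U_tm_t .
\]
Then $V_t>r_{j_t}$ by \eqref{chain}. Choose $R$ larger than all $V_t$ and larger than $\sum_jp_j$.

\smallskip\noindent\emph{Step 1: rational symbols.}
Let $L_1=f_{U_0}$. For $t\ge2$, let $(L_t,v_t)$ be given by Lemma \ref{gadget} with
\[
U=U_{t-1},\qquad m=m_{t-1},\qquad s=\bar s_{j_t},\qquad\sigma=(-1)^{j_{t-1}-j_t}.
\]
For $-1\le l\le j_1$, the symbols of block $l$ have order $2^{t-1}$, where $t$ is the largest index with $l\le j_t$. For $0\le l\le j_1$ put $\widetilde B_l=X_l\Pi_l$, where
\[
X_{j_t}=(L_t\otimes I)/f_{V_t}\quad(t\ge1),\qquad\Pi_{j_t+1}=v_t\otimes I\quad(t\ge2),
\]
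and all other $X_l$ and $\Pi_l$ are identities. Let $\widetilde S_{-1}=I$ and $\widetilde S_l=\widetilde B_l\widetilde S_{l-1}^{-1}\widetilde B_l^*$. Write $\chi_t=|f_{U_t}/f_{V_t}|^2$, so that $1\le\chi_t\le m_t^2$. We claim that
\begin{equation}\label{claim}
\Pi_{j_t}\widetilde S_{j_t-1}^{-1}\Pi_{j_t}^T=\chi_t^{-1}I,\qquad\text{and hence}\qquad
\widetilde S_{j_t}=\frac{L_tL_t^*}{|f_{U_t}|^2}\otimes I .
\end{equation}
For $t=\mu$ this holds because $\chi_\mu=1$ and $\widetilde S_l=I$ for $l<j_\mu$. Assume it for some $t\ge2$, and let $\sigma$ be as above. Lemma \ref{gadget} gives $\Pi_{j_t+1}\widetilde S_{j_t}^{-1}\Pi_{j_t+1}^T=\chi_{t-1}^{\sigma}I$. Each further block inverts this matrix, so
\[
\Pi_l\widetilde S_{l-1}^{-1}\Pi_l^T=\chi_{t-1}^{\sigma(-1)^{l-j_t-1}}I\qquad(j_t<l\le j_{t-1}).
\]
At $l=j_{t-1}$ the exponent is $-1$, which proves \eqref{claim} for $t-1$.

We can now read off the spread of $\widetilde S_l$. It is $1$ for $l<j_\mu$. It is at most $6\bar s_l^2$ for $l=j_t$ with $t\ge2$, at most $m_{t-1}^2\le\bar s_l^2$ for $j_t<l<j_{t-1}$, and at most $\bar s_l^2$ for $l=j_1$. In every case it is at most $\frac23s_l^2$.

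\smallskip\noindent\emph{Step 2: polynomial symbols.}
We move each denominator into an operator that is seldom applied. For each $t$, one of the budget entries $p_{j_t}$, $q_{j_t}$, $q_{j_t-1}$ is smaller than $V_t$, and we assign $t$ to one such entry. Let $g_l$ be the product of the $f_{V_t}$ over the indices $t$ assigned to $q_l$. There are at most two factors, and $g_{-1}=1$. Put
\[
B_l=g_lg_{l-1}\widetilde B_l,\qquad A_0=B_0B_0^*,\qquad A_l=0\ \ (l\ge1),\qquad\widehat S_l^{-1}=|1/g_l|^2I .
\]
Here $B_0$ serves only to define $A_0$. The Schur complements are $S_l=|g_l|^2\widetilde S_l$, so $\widehat S_l^{-1}S_l=\widetilde S_l$. If $t$ is assigned to $p_{j_t}$, then $B_{j_t}$ is $1/f_{V_t}$ times a polynomial of degree at most $5$. Every other $B_l$ is a polynomial of degree at most $5$. Thus each factor $1/f_{V_t}$ survives in exactly one place, namely in the operator to which $t$ is assigned.

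Define $\delta$ by $(1-\delta)^{2k+2}=\frac56$, and replace each surviving factor $1/f_V$ by the polynomial
\[
\phi_V=\big(1-(e^{-h_V}z)^{i}\big)/f_V,\qquad i=\lceil h_V^{-1}\log(1/\delta)\rceil .
\]
We have $|\phi_Vf_V-1|\le\delta$ and, by \eqref{fV}, $\deg\phi_V\le2R\log(1/\delta)/V$. The replacement multiplies each $S_l$ and each $\widehat S_l^{-1}S_l$ by a scalar function with values in $[\frac56,\frac65]$. The spread of $\widehat S_l^{-1}S_l$ is now at most $\frac{36}{25}\cdot\frac23s_l^2<s_l^2$. After $\widehat S_l$ is multiplied by a suitable constant, \eqref{equiv} holds.

Write $j=j_1$. The symbol $B_j$ is $f_\lambda$ times a polynomial row vector. Also $g_j$ is $1$ or $f_{V_1}$, so $1\le|g_j|\le|f_{U_1}|\le|f_\lambda|$. Since $\widetilde S_j=|f_\lambda/f_{U_1}|^2$, we obtain
\begin{equation}\label{Sj}
\tfrac56\le S_j\le\tfrac65|f_\lambda|^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the residual.}
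All symbols are now Laurent polynomials with real coefficients. The operator containing $\phi_{V_t}$ is applied fewer than $V_t$ times. A succession of operations within the budget therefore changes exponents of $z$ by at most
\[
5\sum_lp_l+2(k+1)R\log(1/\delta).
\]
Since $p_j\ge1$, one further $j$-product at most doubles this bound. Let $D\le C_kR$ be an integer exceeding the doubled bound.

Put $h=h_\lambda\le\lambda/R\le1$ and $d=\lceil1/h\rceil$, so that $1\le hd\le2$. Substitute for $z$ the cyclic shift of order $n>2(D+d)$. Vectors are then Laurent polynomials with exponents taken modulo $n$, and their norm is the Euclidean norm of the coefficients. Let $\bf b$ vanish outside block $j$, where it equals
\[
b=1+z^{-1}+\dots+z^{1-d}.
\]
To supply the blocks beyond $j$, add as a direct summand the scalar problem $A_0=B_l=\widehat S_l=1$ on all $k+1$ blocks, with zero right-hand side. We now have an admissible problem with $A_1=\dots=A_k=0$.

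Let $\bf x$ lie in the space $\mathcal Z$ of Lemma \ref{random}. Block $j$ of its residual is $b-B_jx_{j-1}$, or $b-B_0B_0^*x_0$ if $j=0$. In both cases it has the form $b-f_\lambda\psi$, where $\psi$ has exponents in $(-d-D,D]$. By \eqref{Sj} and Parseval's identity,
\[
\res({\bf x})\ge\tfrac56\,\|b/f_\lambda-\psi\|\,/\sqrt d .
\]
The Laurent series of $b/f_\lambda$ on the unit circle has nonnegative coefficients, and that of $z^i$ is $(1-e^{-hd})e^{-hi}$ for $i\ge0$. Reducing exponents modulo $n$ can only increase them. The $d$ coefficients with $D<i\le D+d$ are not affected by $\psi$. Hence
\[
\res({\bf x})\ge\tfrac56(1-e^{-1})e^{-2}e^{-hD}\ge\tfrac1{15}e^{-C_k\lambda}.
\]
By Lemma \ref{random}, on some problem covered by the hypothesis the algorithm has $\res\ge\frac1{30}e^{-C_k\lambda}$ with probability at least $\frac34$. It also has $\res\le\varepsilon$ with probability at least $\frac12$. This proves \eqref{goal}.
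\end{proof}

\section{Choice of the nesting}\label{sec6}

Suppose that a $j$-product has price $\alpha_j\ge0$ and a $j$-solve has price $\omega_j\ge0$. The price of a budget is then $\sum_j(\alpha_jp_j+\omega_jq_j)$. Put $\rho_j=\alpha_j+\omega_{j-1}+\omega_j$, with $\omega_{-1}=0$.

\begin{corollary}\label{work}
Let $s_j^2\ge2$ for all $j$ and $0<\varepsilon\le10^{-2}$. For $-1\le i\le j\le k$ define
\[
\Phi(i,i)=0,\qquad
\Phi(i,j)=\min_{i\le l<j}\Big\{\Phi(i,l)+s_j\big(\rho_js_l+\Phi(l,j-1)\big)\Big\}\quad(i<j).
\]
The least price of a budget with which $\res\le\varepsilon$ can be reached on all admissible problems, either always or with probability $\frac12$, lies between $c_k\Phi(-1,k)\log\frac1\varepsilon$ and $C_k\Phi(-1,k)\log\frac1\varepsilon$. A nesting that attains this order is found in $O(k^3)$ arithmetic operations.
\end{corollary}
\begin{proof}
By Theorems \ref{upper} and \ref{lower}, the least price has the order of $\min_\pi\sum_j\rho_jN_j(\pi)\log(1/\varepsilon)$. A nesting of $\{i+1,\dots,j\}$ with $\pi(j)=l$ consists of independent nestings of $\{i+1,\dots,l\}$ and $\{l+1,\dots,j-1\}$. The counts of the second are multiplied by $s_j$, and the count of $j$ is $s_js_l$. Hence the minimum of $\sum_j\rho_jN_j(\pi)$ is $\Phi(-1,k)$.
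\end{proof}

\begin{remark}\rm
No nesting can be omitted. Take $s_j=\sigma^{j+1}$ with $\sigma$ large, let $\pi\ne\pi'$, and let $j$ be the largest index at which they differ. If $\pi'(j)>\pi(j)$, then $N_j(\pi')\ge\sigma N_j(\pi)$. Otherwise put $i=\pi(j)\ge0$. Under $\pi'$ the index $i$ lies in $\mathcal I_j$, whereas under $\pi$ it lies in no $\mathcal I_l$ with $i<l\le j$. Hence $N_i(\pi')/N_i(\pi)\ge s_j/s_{\pi(i)}\ge\sigma$. With the prices $\alpha_l=1/N_l(\pi)$ and $\omega_l=0$, the sum $\sum_l\rho_lN_l$ equals $k+1$ for $\pi$ and is at least $\sigma$ for every other nesting.
\end{remark}

\begin{example}\rm
Consider \eqref{three} under the assumptions of Corollary \ref{work}, and omit the factor $\log(1/\varepsilon)$. Let first $s_0=s_1=s_2=s$ be large. By Table \ref{tab}, the number of products with any one of $A$, $B$, $C$ can be reduced to $O(s)$, but no algorithm does this for two of them. If the count for $C$ is $O(s)$, then the count for $A$ or for $B$ is at least of order $s^3$.

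Now let the $s_j$ be arbitrary, and suppose that only the solves are charged. Up to constants, row I is then no better than row II, and rows III and IV are no better than row V. The two remaining possibilities are
\[
\text{II:}\ \ (q_0,q_1,q_2)=(s_0s_1,\ s_1s_2,\ s_1s_2),\qquad
\text{V:}\ \ (q_0,q_1,q_2)=(s_0s_1s_2,\ s_1s_2,\ s_2).
\]
If $\omega_2\le\omega_1+s_0\omega_0$, the price of the first is at most twice that of the second. In particular, whenever the last preconditioner is not the most expensive one, the nesting that cuts the system in the middle, as \eqref{ASB} does, is optimal up to an absolute constant.
\end{example}

\section{Conclusions}\label{sec7}

Under the spectral equivalence \eqref{equiv} with $s_j^2\ge2$, the budgets that solve \eqref{multi} to accuracy $\varepsilon\le10^{-2}$ in all dimensions are, up to factors depending on $k$, exactly those that dominate the counts of some nesting. Each nesting yields a fixed SPD preconditioner for MINRES, each is needed for some prices, and the best one is found by a short recurrence. These are worst-case statements in exact arithmetic. The constants in the proofs grow at least exponentially with $k$ and have not been optimized, and the preconditioners have not been tested numerically.

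\end{document}
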